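# Testing the Existence of Core-Stable Coalition Structures in Graphical Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition structure of a hedonic game is core stable if no group of players would all gain by forming their own coalition. For games on graphs of bounded degree $d$ with bounded coalition size $c$, it is known that core stability of a *given* structure can be tested with a number of queries independent of the number $n$ of players. We ask whether the *existence* of a core-stable structure can be tested as well. We consider additively separable games, that is, weighted and directed graphs.

For $c=2$ and strict preferences, this is the solvability of a stable roommates instance. We show that it is testable with two-sided error and $2^{O(d/\epsilon)}$ queries. In the same setting, one-sided error requires $\Omega(\sqrt n)$ queries for $d=4$ and constant $\epsilon$. Two-sided error requires $2^{\Omega(\epsilon^{-1/5})}$ queries for $d=3$ and large $n$. If ties are allowed, or if $c\ge3$, then $\Omega(n)$ queries are necessary for suitable constants $d$ and $\epsilon$.

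## 1 Introduction

In a hedonic game, a set of players is split into coalitions, and each player cares only about the members of its own coalition. One of the basic solution concepts is the *core*: the set of partitions from which no group wants to break away. The core can be empty. The smallest example, due to Gale and Shapley [GS62], has three players on a cycle who may only form pairs, each preferring its successor to its predecessor.

When the game comes from a large sparse network, one would like to learn about its stability by interviewing a few players. Property testing makes this precise. A tester must distinguish inputs that have a property from inputs that acquire it only after an $\epsilon$-fraction of their description is changed. Fichtenberger and Rey [FR18] introduced this approach for games in which each player has a bounded number of friends and enemies and is neutral towards everyone else (FEN-hedonic games). They give testers that verify a given coalition structure for six stability concepts. In their symmetric model, exactly two of these concepts may fail to have a solution: perfection and core stability. They test existence for perfection. We study existence for the core.

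The two problems are quite different. The tester for perfection searches for a small obstruction that remains an obstruction whatever surrounds it. The three-cycle above does not behave in this way: it becomes harmless if one of its players gets a better partner elsewhere. Whether that partner is available can depend on an arbitrarily long chain of other players' choices.

### 1.1 Our Contribution

We work with the weighted, directed FEN-hedonic games of [FR18], where every arc counts equally towards the distance. A game is *strict* if no player is neutral towards someone who is not neutral in return, and no player gives the same weight to two neighbours. Our main result is that the core of a strict game with pairs is testable.

**Theorem 1.** *For strict games with degree bound $d$ and coalition size bound $c=2$, non-emptiness of the core can be tested with two-sided error and $2^{O(d/\epsilon)}$ queries. Moreover, the least number of players whose removal makes the core non-empty can be estimated to within $\delta n$ with $2^{O(d/\delta)}$ queries.*

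This is proved as Theorem 12 in Section 4.1. The algorithm computes an approximately stable fractional matching by a local iteration and measures how much it violates the odd-cycle constraints of the matching polytope.

The testers of [FR18] have one-sided error and are polynomial in $1/\epsilon$. Neither feature is attainable here.

**Theorem 2.** *Consider strict games with $c=2$.*

1. *For $d=4$ and $\epsilon=1/50$, testing non-emptiness of the core with one-sided error requires $\Omega(\sqrt n)$ queries.*
2. *For $d=3$, small $\epsilon$, and $n$ large in terms of $\epsilon$, testing it with two-sided error requires $2^{\Omega(\epsilon^{-1/5})}$ queries.*

The two parts are Theorem 13 in Section 4.2 and Theorem 18 in Section 4.3. Thus, for fixed $d\ge3$, the two-sided query complexity is $2^{(1/\epsilon)^{\Theta(1)}}$.

Finally, neither strictness nor the restriction to pairs can be dropped from Theorem 1.

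**Theorem 3.** *There are constants $d$ and $\epsilon>0$ such that testing non-emptiness of the core with two-sided error requires $\Omega(n)$ queries for every $c\ge2$ if ties are allowed, and for every $c\ge3$ even in strict games.*

This is Theorem 19 in Section 4.4. It includes unbounded coalition size.

### 1.2 Related Work

Strict games with $c=2$ are the instances of the stable roommates problem. Irving [Irv85] decides solvability in linear time, and Rosenbaum [Ros25] shows that an exact answer for complete lists needs $\Omega(n^2)$ Boolean queries. Tan [Tan90, Tan91] explains unsolvability by the odd cycles of a stable partition. With ties, the problem is NP-complete even for lists of length three [CIM16].

Local algorithms are known for the bipartite case, where a stable matching always exists. Floréen, Kaski, Polishchuk and Suomela [FKPS10] truncate the Gale–Shapley algorithm to obtain almost stable matchings, and they estimate the size of a stable matching with $d^{O(d/\epsilon)}$ queries. They note that roommates instances need not have almost stable matchings. Later work removes the degree bound in the distributed setting, again for bipartite graphs [OR15, CC26]. We know of no earlier sublinear tester for roommates solvability.

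The nonexpansive map that we iterate comes from the network approach of Subramanian [Sub94] and Feder [Fed92]. Feder, Megiddo and Plotkin [FMP00] use approximate solutions of such networks in a parallel algorithm, which is not local. We use Halpern's iteration [Hal67] with the analysis of Sabach and Shtern [SS17]. Our new step is to recover the number of Tan's cycles locally from an approximate fixed point.

Behnezhad, Roghani and Rubinstein [BRR23] prove that estimating the maximum matching size to within $\epsilon n$ takes $\Delta^{\Omega(1/\epsilon)}$ queries for maximum degree $\log^4 n\le\Delta\le n^\epsilon$. From them we take the idea of a layered graph whose layers are hidden by a hierarchy of decoys. Our construction has degrees independent of $n$, and its analysis rests on an exact identity for small trees. The forest argument in Section 4.2 follows Goldreich and Ron [GR02]. Theorem 3 is a reduction from the lower bound of Bogdanov, Obata and Trevisan [BOT02].

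## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. All norms are $\ell_1$-norms.

### 2.1 Hedonic Games

A *game* $G$ is a directed graph on the players $[n]$ with non-zero arc weights $w(i,j)$. We put $w(i,j)=0$ if there is no arc. Player $j$ is a *friend* of $i$ if $w(i,j)>0$ and an *enemy* if $w(i,j)<0$. Each player is joined by arcs to at most $d$ others. The utility of $i$ in a coalition $C\ni i$ is $\sum_{j\in C}w(i,j)$.

A *coalition structure* $\Gamma$ partitions the players into coalitions of size at most $c$. A non-empty coalition of size at most $c$ *blocks* $\Gamma$ if all its members have strictly higher utility in it than in $\Gamma$. The *core* consists of the structures that are not blocked.

**Definition 4 (strict game).** A game is *strict* if $w(i,j)\neq0$ implies $w(j,i)\ne0$, and the arcs leaving each player have pairwise distinct weights.

The *friendship graph* $H$ of a strict game joins mutual friends. Every vertex ranks its edges by the weights it assigns. A matching of $H$ is *stable* if every edge $e$ has an endpoint that is matched by an edge it ranks at least as high as $e$.

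Let $c=2$. A structure in the core never pairs a player with an enemy, and a neutral pair is equivalent to two singletons. Hence the core is non-empty if and only if $H$ has a stable matching. Let $\omega(H)$ be the least size of a vertex set $U$ such that $H-U$ has a stable matching.

A *half-matching* is a collection of vertex-disjoint edges and odd cycles. We identify it with the vector that is $1$ on its single edges, $1/2$ on its cycles, and $0$ elsewhere. It is *stable* if every edge $e$ of $H$ has a covered endpoint that ranks each of its edges in the half-matching at least as high as $e$. Preferences along the cycles are then cyclic, so this is a stable partition in the sense of [Tan91].

**Theorem 5 (Tan [Tan90]; see [BCK22, Claim 6]).** *Every stable half-matching of $H$ has exactly $\omega(H)$ cycles.*

**Observation 6.** *For every vertex set $U$, we have $|\omega(H-U)-\omega(H)|\le|U|$.*

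Indeed, $\omega(H)\le\omega(H-U)+|U|$ by definition. Conversely, a stable matching of $H-W$ remains stable after deleting $U$ together with the partners of its vertices.

The *load* of a vertex under an edge vector $z$ is the sum of $z$ over its edges. A *fractional matching* is a non-negative vector with all loads at most $1$. We use two classical facts, due to Balinski and to Edmonds and Pulleyblank, respectively.

**Theorem 7 (see [Sch03, Chapters 25 and 30]).** *Every fractional matching $z$ is a convex combination of half-matchings. It is a convex combination of matchings if, for every odd set $W$ of at least three vertices that induces a 2-connected subgraph, the edges inside $W$ have total value at most $(|W|-1)/2$.*

### 2.2 Graph Property Testing

A query $(i,r)$ returns the $r$-th arc leaving $i$ and its weight, or reports that there is none. A *modification* removes one arc or inserts one arc of arbitrary weight. A game is *$\epsilon$-far* from a property if more than $\epsilon dn$ modifications are needed to obtain the property.

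**Definition 8 (tester).** An *$\epsilon$-tester* accepts games that have the property, and rejects games that are $\epsilon$-far from it, each with probability at least $2/3$. It has *one-sided error* if it accepts the former with probability $1$. A tester for strict games needs to be correct only on strict inputs.

## 3 The Model of Property Testing for Core Existence

From now on, the property is that the core is non-empty. We do not require the modified game to be strict. This strengthens our lower bounds and does not affect the upper bound, which only isolates players.

**Lemma 9.** *Let $G$ be strict with friendship graph $H$, and let $c=2$. The least number of modifications that make the core non-empty lies between $\omega(H)/4$ and $2d\,\omega(H)$.*

*Proof.* Isolating a player removes at most $2d$ arcs, which gives the upper bound. Now suppose that $r$ modifications produce a game $G'$ with a structure $\Gamma$ in its core. Let $U$ be the union of the coalitions that contain an endpoint of a modified arc, so $|U|\le4r$. The remaining coalitions form a structure in the core of $G'-U=G-U$. ∎

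In our lower bounds, arcs come in opposite pairs and adjacency lists are sorted by weight. There we allow a query to return the entire list of a player.

## 4 Property Testing Results for the Core

### 4.1 Testing Strict Games with Pairs

Fix a strict game with friendship graph $H$, and write $\omega=\omega(H)$. We consider vectors $x$ with a coordinate $x_{v,i}\in[0,1]$ for each vertex $v$ and each $i\in[\deg v]$, and we put $x_{v,0}=1$. One may think of $x_{v,i}$ as the capacity that $v$ has left after its $i$ best edges.

Let $e=uv$ be the $i$-th best edge of $u$ and the $j$-th best edge of $v$. This edge takes as much capacity as both endpoints can offer:

$$
y_e=\min\{x_{u,i-1},x_{v,j-1}\},\qquad (Tx)_{u,i}=x_{u,i-1}-y_e,\qquad (Tx)_{v,j}=x_{v,j-1}-y_e .
$$

This defines a map $T$ from the cube to itself. We first show that a few steps bring us close to a fixed point.

**Lemma 10.** *Let $x^0=0$ and $x^t=\frac{t}{t+2}Tx^{t-1}$. Then $\|Tx^t-x^t\|\le 2dn/(t+3)$.*

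*Proof.* The two outputs of the edge $e$ are $s^+$ and $(-s)^+$, where $s=x_{u,i-1}-x_{v,j-1}$. Changing $s$ by some amount changes this pair by the same amount in norm. Every coordinate is an input of at most one edge, so $\|Tx-T\tilde x\|\le\|x-\tilde x\|$ for all $x,\tilde x$. One output of each edge is zero, so $\|Tx\|\le dn/2$.

For $t\geq1$ we have

$$
x^{t+1}-x^t=\frac{t+1}{t+3}\,(Tx^t-Tx^{t-1})+\frac{2}{(t+2)(t+3)}\,Tx^{t-1}.
$$

Starting from $\|x^1-x^0\|\le dn/6$, induction gives $\|x^{t+1}-x^t\|\le dn/(t+3)$. Also, $\|Tx^t-x^{t+1}\|=\frac{2}{t+3}\|Tx^t\|\le dn/(t+3)$. Adding the two bounds proves the lemma. ∎

Next we read off $\omega$ from an arbitrary vector $x$ and its edge values $y$. Call $v$ *saturated* if $(Tx)_{v,i}=0$ for some $i$. For the least such $i$, the $i$-th edge of $v$ is its *cutoff* $e(v)$. Since one output of each edge is zero,

$$
\text{every edge } e \text{ has a saturated endpoint } v \text{ that ranks } e(v) \text{ at least as high as } e. \tag{1}
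$$

Let $P$ consist of the edges that no saturated endpoint ranks strictly below its cutoff. By (1), every edge of $P$ is the cutoff of one of its endpoints. Thus no subgraph of $P$ has more edges than vertices, and each component of $P$ has at most one cycle. On such a cycle, the cutoffs give a bijection from vertices to edges, so the cycle can be traversed by following cutoffs.

For an edge vector $z$ and an odd cycle $C$ of $P$, let $z(C)$ be the sum of $z$ over $C$, and define

$$
\operatorname{ex}_C(z)=\min\bigl\{1,\;(2z(C)-|C|+1)^+\bigr\},\qquad \Phi(z)=\sum_{C\text{ odd cycle of }P}\operatorname{ex}_C(z).
$$

The cycles that contribute to $\Phi(y)$ need not be cycles of any stable half-matching of $H$. Nevertheless, their total contribution is nearly right.

**Lemma 11.** *For every $x$, we have $|\Phi(y)-\omega|\le9\|Tx-x\|$.*

*Proof.* Write $x'=Tx$ and $x'_{v,0}=1$. Let $\rho_v=\sum_i|x'_{v,i}-x_{v,i}|$ and $\rho=\sum_v\rho_v$. For an edge vector $z$, let $\operatorname{def}(z)$ be the sum, over all saturated vertices, of $1$ minus the load. This is an affine function of $z$.

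*Repairing $y$.* Let $e_1,e_2,\dots$ be the edges of $v$ in order of preference. Since $y_{e_l}=x_{v,l-1}-x'_{v,l}$, telescoping gives

$$
\Bigl|\sum_{l=i+1}^{j}y_{e_l}-(x'_{v,i}-x'_{v,j})\Bigr|\le\rho_v\qquad(0\le i\le j\le\deg v).
$$

Hence every vertex has load at most $1+\rho_v$. A saturated vertex has load at least $1-\rho_v$, and its edges below the cutoff carry at most $\rho_v$ in total.

Set $y$ to zero outside $P$, and then decrease values until no load exceeds $1$. Each of these two steps removes total value at most $\rho$. We obtain a fractional matching $\hat y$ of $P$ with $\|y-\hat y\|\le2\rho$. Since $\operatorname{def}(y)\le\rho$ and the cycles of $P$ are disjoint,

$$
\operatorname{def}(\hat y)\le5\rho,\qquad |\Phi(y)-\Phi(\hat y)|\le4\rho. \tag{2}
$$

*Half-matchings of $P$.* Let $z$ be any half-matching of $P$, and let $U$ be the set of saturated vertices that it leaves uncovered. Then $|U|=\operatorname{def}(z)$. Every other saturated vertex is covered by edges at least as good as its cutoff. By (1), $z$ is stable in $H-U$.

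If $C$ is a cycle of $z$, then $\operatorname{ex}_C(z)=1$. On any other odd cycle $C$ of $P$, the vector $z$ is integral, so $\operatorname{ex}_C(z)=0$. Theorem 5 therefore gives $\Phi(z)=\omega(H-U)$, and Observation 6 yields

$$
|\Phi(z)-\omega|\le\operatorname{def}(z). \tag{3}
$$

*Upper bound.* A fractional matching satisfies $2z(C)\le|C|$, so the minimum with $1$ has no effect and $\Phi$ is convex on fractional matchings. Write $\hat y$ as a convex combination of half-matchings of $P$. By (2) and (3), $\Phi(\hat y)\le\omega+5\rho$.

*Lower bound.* On every odd cycle $C$ of $P$, decrease $\hat y$ by a total of $\operatorname{ex}_C(\hat y)/2$. This raises $\operatorname{def}$ by at most $\Phi(\hat y)$ and leaves value at most $(|C|-1)/2$ on $C$. Cycles are the only 2-connected subgraphs of $P$, so by Theorem 7 the result is a convex combination of matchings of $P$. One of them, say $z$, has $\operatorname{def}(z)\le5\rho+\Phi(\hat y)$. Since $\Phi(z)=0$, inequality (3) gives $\omega\le5\rho+\Phi(\hat y)$.

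Thus $|\Phi(\hat y)-\omega|\le5\rho$, and (2) completes the proof. ∎

Algorithm 1 estimates $\Phi(y)$ by sampling.

> **Algorithm 1.** EstimateRemovals$(G,d,\delta)$
>
> 1. Set $t=\lceil54d/\delta\rceil$, $L=\lceil3/\delta\rceil$ and $s=\lceil1/\delta^2\rceil$. Cutoffs, $P$ and $y$ refer to $x=x^t$ and are computed on demand.
> 2. Sample $s$ players independently and uniformly.
> 3. For each sampled player $v$, follow cutoffs from $v$ for at most $L$ steps. If this traces an odd cycle $C$ of $P$ through $v$, set $g(v)=\operatorname{ex}_C(y)/|C|$. Otherwise set $g(v)=0$.
> 4. Return $n$ times the average of the sampled values $g(v)$.

**Theorem 12.** *Let $G$ be strict, let $c=2$, and let $0<\delta,\epsilon\le1$. Algorithm 1 makes $2^{O(d/\delta)}$ queries and, with probability at least $3/4$, returns $\omega$ up to an additive error of $\delta n$. Consequently, there is an $\epsilon$-tester for strict games that makes $2^{O(d/\epsilon)}$ queries.*

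*Proof.* There are three sources of error.

- By Lemmas 10 and 11, $|\Phi(y)-\omega|\le18dn/t\le\delta n/3$.
- The sum $\sum_v g(v)$ omits from $\Phi(y)$ only the cycles longer than $L$. There are at most $n/L\le\delta n/3$ of them, and each contributes at most $1$.
- Since $0\le g\le1/3$, one sample has variance at most $1/36$. By Chebyshev's inequality, the sampling error exceeds $\delta n/3$ with probability at most $1/4$.

The ranked list of a vertex in $H$ can be found with $O(d^2)$ queries. A coordinate of $x^t$ depends on at most two coordinates of $x^{t-1}$, so it costs $O(2^td^2)$ queries. The algorithm evaluates $O(sLd)$ coordinates, which gives the query bound.

The tester runs Algorithm 1 with $\delta=\epsilon/4$ and accepts if the output is at most $\epsilon n/4$. If the core is non-empty, then $\omega=0$. If $G$ is $\epsilon$-far, then $\omega>\epsilon n/2$ by Lemma 9. ∎

### 4.2 A Lower Bound for One-Sided Error

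Algorithm 1 does not exhibit a witness for the emptiness of the core. The next theorem shows that this is unavoidable.

**Theorem 13.** *For strict games with $c=2$ and $d=4$, every $\frac1{50}$-tester with one-sided error makes $\Omega(\sqrt n)$ queries.*

*Proof.* Let $m=\lfloor n/9\rfloor$. Take three layers, indexed modulo $3$, each consisting of $m$ oriented triangles. Leave any remaining players isolated. Join the players of each layer to those of the next layer by an independent, uniformly random perfect matching of *cross edges*.

Every non-isolated player thus has an *up* edge to the next layer and a *down* edge to the previous one. It gives weights $4,3,2,1$ to its up neighbour, its successor in the triangle, its predecessor, and its down neighbour, respectively. The triangles form a stable half-matching, so $\omega=3m$. By Lemma 9, the game is $\frac1{50}$-far for large $n$.

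Suppose a tester makes $q\le\sqrt m/10$ queries. Let each query expose all six cross edges at the queried triangle. At most $6q$ edges are exposed and at most $7q$ triangles are seen. The probability that some newly exposed edge leads to a triangle already seen is at most

$$
6q\cdot\frac{21q}{3m-6q}<\frac12
$$

for large $m$. If this does not happen, the exposed edges form a forest on the seen triangles, in which the unqueried triangles are leaves. We show that the answers are then consistent with a strict game whose core is non-empty.

Allow two kinds of pattern at a queried triangle:

- One player uses its up edge, and the other two are matched together.
- One player uses its down edge, and the other two use their up edges.

Each of the six cross edges is used by some pattern and unused by another. Working outwards from the roots of the forest, we can therefore choose patterns that agree on all shared edges.

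Keep the queried triangles and the exposed edges. If an unused exposed edge ends at a player in an unqueried triangle, also keep the edge from this player to its successor, and match these two. Delete all other edges.

The resulting matching is stable. Both endpoints of an unused cross edge are matched, and one of them ranks that edge last. Every unused triangle edge contains a player matched by its up edge.

The lists of the queried players are unchanged, so a tester with one-sided error must accept. It therefore accepts some $\frac1{50}$-far game with probability above $1/2$, a contradiction. ∎

### 4.3 A Lower Bound for the Dependence on $\epsilon$

We construct two random bipartite graphs whose maximum matchings differ noticeably in size, although small explored trees have the same limiting distribution in both. We then turn these graphs into games. Throughout, $k\ge2$ is fixed, and $o(1)$ refers to the size of the graphs tending to infinity.

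**Vertex types.** Let $D_j=k^2+j$. The sets of types are $U_0=\{a_0,a_0'\}$ and $U_j=U_{j-1}\cup\{a_j,a_j',b_j\}$ for $j\in[k]$. We define masses $\mu(s)>0$ and a symmetric non-negative matrix $Q$, in two versions $Q^+$ and $Q^-$. Entries not specified below are zero.

Write $\deg_j(s)=\sum_{t\in U_j}Q(s,t)/\mu(s)$. The construction maintains

$$
\deg_j(a_j)=1,\qquad \deg_j(a_j')=D_j+1,\qquad \deg_j(s)=D_j\ \text{ for all other } s\in U_j. \tag{4}
$$

Start with $\mu(a_0)=2$, $\mu(a_0')=1$ and

$$
Q^+(a_0,a_0)=2,\quad Q^+(a_0',a_0')=D_0+1,\qquad Q^-(a_0,a_0')=2,\quad Q^-(a_0',a_0')=D_0-1 .
$$

The two versions agree outside $U_0\times U_0$. For $j\ge1$, put

$$
Q(b_j,t)=\mu(t)\bigl(D_j-\deg_{j-1}(t)\bigr)\quad(t\in U_{j-1}),\qquad S_j=\sum_{t\in U_{j-1}}Q(b_j,t),
$$

$$
\mu(a_j')=\frac{S_j}{D_j},\qquad \mu(a_j)=\frac{D_j+1}{D_j-1}\,\mu(a_j'),\qquad \mu(b_j)=\mu(a_j)+\mu(a_j'),
$$

$$
Q(b_j,a_j)=\mu(a_j),\qquad Q(b_j,a_j')=(D_j+1)\,\mu(a_j').
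$$

The row of $b_j$ sums, over $U_j$, to $D_j\mu(a_j')+\mu(a_j)+(D_j-1)\mu(a_j)=D_j\mu(b_j)$. The other cases of (4) are immediate.

**Lemma 14.** *The total mass $M=\mu(U_k)$ is at most $e^5(2k+3)$.*

*Proof.* We have $S_1=2k^2$. Define $S_{k+1}$ by the same formula as the other $S_j$. For $j\in[k]$, the definitions and (4) give

$$
S_{j+1}=\mu(U_j)+(D_j-1)\mu(a_j)-\mu(a_j')=\mu(U_j)+S_j,
$$

$$
\mu(U_j)=\mu(U_{j-1})+\frac{4S_j}{D_j-1}\le\mu(U_{j-1})+\frac{4S_j}{k^2}.
$$

Thus $Y_j=\mu(U_{j-1})+S_j/k$ satisfies $Y_1=2k+3$ and $Y_{j+1}\le(1+1/k)(1+4/k)Y_j$. Finally, $M\le Y_{k+1}$. ∎

**The random graphs.** Set $h=\lceil3M\rceil=O(k)$, $\eta=1/(20h)$ and $\lambda=2/\eta$. The graph $B^\pm$ has $m$ left and $m$ right vertices. Each vertex independently receives type $s$ with probability $\mu(s)/M$. Given the types, a left vertex of type $s$ and a right vertex of type $t$ are joined independently with probability

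$$
\frac{\lambda M\,Q^\pm(s,t)}{\mu(s)\mu(t)\,m}.
$$

A vertex of type $s$ has expected degree $\lambda\deg_k(s)$.

**Lemma 15.** *With probability $1-o(1)$, every matching of $B^-$ misses at least $2m/h$ left vertices, and some matching of $B^+$ misses at most $(\eta+o(1))m$ left vertices.*

*Proof.* In $B^-$, vertices of the types $a_0,a_1,a_1',\dots,a_k,a_k'$ have neighbours only of the types $a_0',b_1,\dots,b_k$. The mass of the first list exceeds that of the second by $1$. With probability $1-o(1)$, every matching therefore misses at least $(1/M-o(1))m\ge2m/h$ left vertices.

For $B^+$, partition the left and right types into the pairs of classes

$$
(\{a_0\},\{a_0\}),\quad(\{a_0'\},\{a_0'\}),\quad(\{a_j,a_j'\},\{b_j\}),\quad(\{b_j\},\{a_j,a_j'\})\qquad(j\in[k]).
$$

The two classes of a pair have equal mass. With probability $1-o(1)$, we can discard $o(m)$ vertices so that they have the same size $m'$. Each edge between them is then present with probability at least $(1-o(1))\lambda/m'$.

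If the pair has no matching of size at least $(1-\eta)m'$, König's theorem gives subsets $X,Y$ of its two sides with no edge between them and $|X|+|Y|>(1+\eta)m'$. These satisfy $|X||Y|\ge\eta m'^2$. Such subsets exist with probability at most $4^{m'}e^{-(2-o(1))m'}=o(1)$. ∎

To *open* a vertex means to learn its set of neighbours. Types are not revealed.

**Lemma 16.** *If an algorithm opens fewer than $2^{k-1}$ vertices, then its acceptance probabilities on $B^+$ and $B^-$ differ by $o(1)$.*

*Proof.* For a function $f:U_k\to\mathbb R$, let $(Kf)(s)=\sum_tQ(s,t)f(t)/\mu(s)$. Let $A_j$ be the algebra of functions that are constant on $U_j$. By (4) for $j=0$, the two versions of $K$ agree on $A_0$.

For $j\in[k]$, define $f_j(a_j)=1-D_j$, $f_j(a_j')=1$, and $f_j=0$ elsewhere. Put $W_j=A_j+\mathbb Rf_j$. We claim that

$$
W_j\subseteq A_{j-1},\qquad A_j\cdot W_j\subseteq W_j,\qquad KW_j\subseteq W_j. \tag{5}
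$$

The first two inclusions hold because $f_j$ is supported on $U_j\setminus U_{j-1}$. For the third, membership in $W_j$ depends only on the values on $U_j$. We compute these values for the images of a spanning set of $W_j$.

- On $U_j$, we have $K\mathbf 1_{U_j}=D_j+f_j$.
- For $i>j$, the functions $K\mathbf 1_{a_i}$ and $K\mathbf 1_{a_i'}$ vanish on $U_j$.
- For $i>j$, we have $K\mathbf 1_{b_i}=1-f_{i-1}$ on $U_j$. There this equals $1-f_j$ or $1$.
- On $U_j$, the function $Kf_j$ can be non-zero only at $b_j$. But $\mu(b_j)(Kf_j)(b_j)=(1-D_j)\mu(a_j)+(D_j+1)\mu(a_j')=0$.

This proves (5).

Now consider a rooted tree $\tau$ whose vertices are marked opened or unopened, where unopened vertices have no children. Define $g_\tau=1$ if the root is unopened, and otherwise

$$
g_\tau=e^{-\lambda K1}\prod_{\sigma}\lambda Kg_\sigma ,
$$

where $\sigma$ ranges over the subtrees at the children of the root. We claim that, for $0\le r\le k-1$, if $\tau$ has fewer than $2^r$ opened vertices, then $g_\tau$ lies in $W_{k-r}$ and is the same in both versions.

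We use induction on the size of $\tau$. The claim is clear if the root is unopened, so assume that it is opened, and hence $r\ge1$. The exponential factor lies in $A_{k-1}\subseteq A_{k-r}$. A subtree with fewer than $2^{r-1}$ opened vertices contributes a factor in $W_{k-r+1}\subseteq A_{k-r}$. At most one subtree has more opened vertices than that, and it contributes a factor in $W_{k-r}$. By (5), the product lies in $W_{k-r}$. Since $K$ is applied only to functions in $A_0$, the two versions agree. This proves the claim.

Finally, fix the random choices of the algorithm. Call a transcript *tame* if every opened vertex has at most $\log m$ neighbours and every newly found edge leads to a previously unseen vertex. Given the types, unexamined pairs are independently joined with probability $O(1/m)$. Hence the transcript is tame with probability $1-o(1)$.

A tame transcript is a forest. Root each of its trees $\tau$ at its first opened vertex. If there are $\ell$ edges, the transcript has probability

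$$
(1+o(1))\,m^{-\ell}\prod_\tau\sum_s\frac{\mu(s)}{M}\,g_\tau(s),
$$

uniformly over tame transcripts. To see this, first fix the types of the $O(\log m)$ seen vertices. The required non-edges among them contribute $1-o(1)$. The non-edges to unseen vertices contribute $(1+o(1))e^{-\lambda(K1)(s)}$ for each opened vertex of type $s$. Then average over the types from the leaves upwards. Each edge applies the operator $\lambda K/m$.

By the claim, every tame transcript has the same probability in both models up to a factor $1+o(1)$. ∎

**From graphs to games.** Let $I$ be a bipartite multigraph in which every vertex has $r$ *slots*, ordered from best to worst. Each edge occupies one slot at each endpoint, and each slot holds at most one edge. By the Gale–Shapley algorithm, $I$ has a stable matching.

We define a strict game $G(I)$ with $d=3$.

- Replace each vertex $v$ by a path $v_1,v_1',\dots,v_r,v_r'$. If $v$ is a left vertex, append a further player $v_{r+1}$. Each player gives weight $3$ to its predecessor on the path and weight $1$ to its successor.
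- Put each $v_{r+1}$ on an oriented triangle with two new players. On the triangle, successors get weight $2$ and predecessors get weight $1$.
- If an edge occupies slot $i$ of $u$ and slot $j$ of $v$, join $u_i$ and $v_j$ with weight $2$ in both directions.

**Lemma 17.** *Suppose a stable matching of $I$ misses exactly $p$ left vertices. Then the friendship graph of $G(I)$ has $\omega=p$. Deleting the edges of the triangles of these $p$ vertices makes the core non-empty for $c=2$.*

*Proof.* Suppose $v$ is matched in slot $s$. Use the edges $v_iv_i'$ for $i<s$, the image of the matching edge at $v_s$, and all existing edges $v_i'v_{i+1}$ for $i\ge s$. If $v$ has a triangle, match its other two players together. If $v$ is unmatched, use all edges $v_iv_i'$ and take its triangle, if any, as a cycle.

Every unused path edge or triangle edge has an endpoint that is matched to its first choice. An unused edge of $I$ occupies slot $i$ of some vertex $v$ that is matched in a slot $s<i$. Then $v_i$ is matched to its first choice as well. So we have a stable half-matching with $p$ cycles, and Theorem 5 applies. Deleting the edges of these cycles leaves a stable matching. ∎

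One difficulty remains. A tester only has to accept games whose core is actually non-empty, whereas the matchings of $B^+$ miss a few vertices. We absorb almost all of these vertices in random blocks, so that the remaining ones are hard to find.

**Theorem 18.** *For strict games with $c=2$ and $d=3$, all sufficiently small $\epsilon$, and all $n\ge n_0(\epsilon)$, every $\epsilon$-tester makes $2^{\Omega(\epsilon^{-1/5})}$ queries.*

*Proof.* Let $m$ be a large multiple of $hk$. Put $\Delta=8\lambda(D_k+1)=O(k^3)$ and $R=1/\eta$. We build a multigraph $I^\pm$ from $B^\pm$ in three steps.

1. Order the neighbours of each vertex by their labels. Keep an edge only if it is among the first $\Delta$ at both endpoints. Call the resulting graph $\bar B$.
2. Replace each edge by copies with levels $1,\dots,R$. Each vertex has one slot for every pair of a level and a position in $[\Delta]$. Left vertices prefer lower levels, right vertices prefer higher levels, and the position breaks ties.
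3. Independently of $B^\pm$, partition the left vertices uniformly at random into labelled, ordered *blocks* of size $hk$. For each block, add $k$ *spare* right vertices adjacent to all its members. Left vertices rank the spares last, and spares rank by the order of the block.

Here $r=R\Delta+k=O(k^4)$ slots suffice. So $G^\pm=G(I^\pm)$ has $n=O(k^4m)$ players. Other large values of $n$ are reached by adding isolated players.

Before step 3, fix a stable matching $M_0$ that depends only on $\bar B$. In each block, extend it by a stable matching between the spares and the members missed by $M_0$. The result is stable in $I^\pm$. It misses a left vertex only if that vertex lies in an *overfull* block, meaning one with more than $k$ members missed by $M_0$.

*The game $G^-$ is far.* There are $m/h$ spares. By Lemmas 15 and 17, $\omega\ge m/h$ with probability $1-o(1)$. By Lemma 9, $G^-$ is then $\gamma k^{-5}$-far for an absolute constant $\gamma>0$.

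*In $G^+$, the matching $M_0$ misses few vertices.* Given its type, a vertex has a binomial degree $Z$ with mean at most $\Delta/8$. Thus $\Pr[Z\ge i]\le2^{-i}$ for $i\ge\Delta$, and $\mathbb E(Z-\Delta)^+\le2^{-\Delta}$. By Markov's inequality, step 1 removes more than $\eta m$ edges with probability at most $2^{1-\Delta}/\eta\le1/100$. By Lemma 15, with probability at least $0.99-o(1)$, some matching of $\bar B$ misses only $p\le(2\eta+o(1))m$ left vertices. Assume that this is the case.

We use the level argument of Király [Kir11] and Kavitha [Kav14]. For $i\in[R+1]$, let $L_i$ consist of the left vertices that $M_0$ either misses or matches at level at least $i$. Let $i\ge2$. By stability, every neighbour of $L_i$ is matched at level at least $i-1$, and hence to a vertex of $L_{i-1}\setminus L_{R+1}$. Since $L_i$ has at least $|L_i|-p$ neighbours,

$$
|L_{i-1}|-|L_i|\ge|L_{R+1}|-p .
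$$

Summing over $i$ gives $|L_{R+1}|\le p+m/R\le(3\eta+o(1))m$.

*Overfull blocks are hard to find.* Fix such a graph $B^+$ and the random choices of the tester. The answer to a query depends only on $B^+$ and on the block, if any, to which the queried player belongs. Expose each block when it is first queried. At that moment, all but at most one of its members are drawn uniformly from the left vertices outside the exposed blocks.

For large $m$, the matching $M_0$ misses at most a $1/(6h)$-fraction of those vertices, because $3\eta<1/(6h)$. So the new block is overfull with probability at most

$$
\binom{hk}{k}(6h)^{-k}\le(e/6)^k\le2^{-k}.
$$

*Conclusion.* Suppose a $\gamma k^{-5}$-tester makes fewer than $2^k/10$ queries. By Lemma 17, $G^+$ agrees outside the overfull blocks with a strict game whose core is non-empty. Hence the tester accepts $G^+$ with probability at least

$$
\tfrac23-\tfrac1{10}-\tfrac1{100}-o(1)>\tfrac12 .
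$$

It accepts $G^-$ with probability at most $1/3+o(1)$. However, each query can be answered by opening at most two vertices of $B^\pm$. This contradicts Lemma 16. Taking $k=\lfloor(\gamma/\epsilon)^{1/5}\rfloor$ proves the theorem. ∎

### 4.4 Ties and Larger Coalitions

By [BOT02], there are constants $D$ and $\epsilon_0>0$ with the following property. Among graphs with $m$ vertices and maximum degree $D$, it takes $\Omega(m)$ queries to distinguish 3-colourable graphs from graphs that need more than $\epsilon_0m$ edge deletions to become 3-colourable. This holds for two-sided error.

**Theorem 19.** *There are constants $d$ and $\epsilon>0$ such that every $\epsilon$-tester makes $\Omega(n)$ queries in each of the following cases: (a) $c\ge2$ and the games may have ties; (b) $c\ge3$ and the games are strict.*

*Proof.* Let $X$ be a graph with $m$ vertices and maximum degree $D$. For each vertex $v$, create a gadget with a *chooser* $s$, a five-cycle $t_0,\dots,t_4$, and three internally disjoint paths

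$$
s,\ z_0,\ z_1,\ \dots,\ z_{2D+1},\ t_0,
$$

one for each colour. Suppose $uv$ is the $i$-th edge at $u$ and the $j$-th edge at $v$. For each colour, add a *cross edge* between $z_{2i-1}$ on that colour's path for $u$ and $z_{2j-1}$ on that colour's path for $v$.

All these edges are mutual friendships, with the following weights.

- Each $z_i$ gives $4$ to its predecessor, $2$ to its cross neighbour if it has one, and $1$ to its successor.
- Each $t_i$ gives $2$ to $t_{i+1}$ and $1$ to $t_{i-1}$, with indices modulo $5$. In addition, $t_0$ gives $4,8,16$ to its three path neighbours.
- In case (a), $s$ gives $1$ to each of its three neighbours. In case (b), it gives them $1,2,4$.

The friendship graph has no triangle. Make any two players with a common friend mutual enemies, and let each player assign the weights $-32,-64,\dots$ to its enemies. A player who shares a coalition with an enemy then has negative utility.

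In case (b), finally give each chooser a new *companion* $s'$, whose only neighbour is $s$, with $w(s,s')=8$ and $w(s',s)=1$. This game is strict. In both cases the degree is bounded, $n=\Theta(m)$, and a query to the game needs $O(1)$ queries to $X$.

*If $X$ is 3-colourable, the core is non-empty.* Fix a proper colouring. In each gadget, call the path of the vertex's colour *chosen*, and form the pairs $sz_0,z_1z_2,\dots,z_{2D+1}t_0$ on it. On the other two paths, form $z_0z_1,\dots,z_{2D}z_{2D+1}$. Add the pairs $t_1t_2$ and $t_3t_4$. In case (b), the companion joins the chooser's coalition.

All utilities are positive, so a blocking coalition contains no two enemies. Each of its members therefore has at most one friend in it, apart from a companion. It contains no companion, since companions already have maximum utility. It then contains no chooser either. Thus it contains two friends, neither of them a chooser, who both prefer each other to their present partners.

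The following players have their first choice: the $z_i$ with even $i$ on chosen paths, the $z_i$ with odd $i$ on the other paths, and $t_1$ and $t_3$. They meet every cross edge, because the colouring is proper. Apart from edges at choosers, they miss only two edges per gadget. One is the edge $z_{2D+1}t_0$ of the chosen path, which is already a pair. The other is $t_4t_0$, and $t_0$ prefers its present partner. Hence no coalition blocks.

*If $X$ is far from 3-colourable, the game is far.* Suppose $r$ modifications yield a game with a structure $\Gamma$ in its core. Call a vertex of $X$ *good* if no modified arc touches its gadget or the gadget of one of its neighbours. At most $2r(D+1)$ vertices are not good.

Consider a player $z_i$ or $t_i$ in a good gadget. This player and its friends have unchanged preferences. Nobody has negative utility in $\Gamma$, since a singleton would block. So the player's coalition contains none of its enemies and at most one of its friends, which we call its *partner*. If two such players are friends and prefer each other to their present situation, they block $\Gamma$.

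In a good gadget, $t_0$ must have a partner on one of the three paths. Otherwise some $t_i$ has no partner, and $\{t_{i-1},t_i\}$ blocks. Give the vertex the colour of that path.

On this path, the partner of $z_{2D+1}$ is its successor. Suppose the same holds for $z_{2i+1}$, where $i\ge1$. Since $\{z_{2i},z_{2i+1}\}$ does not block, $z_{2i}$ has a partner, and this can only be $z_{2i-1}$. By induction, every odd-indexed player on the path has its last choice.

If two adjacent good vertices had the same colour, their cross edge of that colour would therefore block. So the good vertices are properly coloured, and $X$ becomes 3-colourable after at most $2rD(D+1)$ edge deletions. If $X$ needs more than $\epsilon_0m$ deletions, then $r=\Omega(n)$. A tester with $o(n)$ queries would thus contradict [BOT02]. ∎

## 5 Open Questions

For strict games with pairs and fixed $d\ge3$, the logarithm of the query complexity lies between $\Omega(\epsilon^{-1/5})$ and $O(\epsilon^{-1})$. We do not know the correct exponent. For one-sided error, we do not know whether any sublinear tester exists.

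Our lower bounds use weights and asymmetric preferences. They do not cover the undirected, unweighted games that form the basic model of [FR18]. There the core is always non-empty for $c=2$, because a maximal matching of friends is not blocked. Testability for larger $c$ remains open.

Finally, Theorem 12 combines a nonexpansive description of stability with a characterisation of unsolvability by odd cycles. It would be interesting to know whether the same method applies when each player may have several partners.
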